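# Limits to analytic solutions for the eigenvalue spectrum of neural networks with arbitrary Hebbian length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide learning window lets an associative memory link patterns that lie far apart in a sequence. The spectral density of its coupling matrix has a closed form for Hebbian lengths $d=0$ and $d=1$. Here we determine how far such solutions extend. If the lag weights have one sign and the active lags have no common factor, the Green function has algebraic degree at least $2^d$ at every memory load. This bound is sharp up to a factor $3/2$. For any finite window with two or more active lags, and all but finitely many loads, the density cannot be expressed by radicals, elementary functions or quadratures. For any window of length $d\ge1$, and all but finitely many concurrent Hebbian strengths, the same holds for the maximal eigenvalue and the instability temperature as functions of the load.

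## I. Introduction

Hebbian learning stores patterns in the couplings of a recurrent network [1]. When it also links consecutive patterns, temporal order is encoded in correlations between attractors [2]. Jiang et al. extended these links to patterns up to $d$ steps apart [3]. Zhou et al. then derived the Marchenko–Pastur equation [4] of this model, together with equations for the maximal eigenvalue $\lambda_{\max}$ and the temperature $T_g$ at which the paramagnet becomes linearly unstable [5]. For $d=1$ they reduced the spectrum equation to a quartic, which is solvable by radicals. For larger $d$ they described an analytic solution as much more complicated and proceeded numerically. The same equation governs sample covariance matrices of moving-average time series, for which first-order cases have also been solved [6,7].

Green functions of this kind are known to be algebraic [8,9], but algebraicity gives no lower bound on their degree. The closest earlier work concerns lattice paths. The residue formula used below appears in Refs. [10,11]. Bousquet-Mélou determined the degree of the associated product of roots for generic step weights, and noted the upper bound $2^d$ for symmetric steps [12]. A learning window is symmetric and need not be generic, so a different argument is required.

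In this paper we prove a lower bound for every individual window, by running a random walk on the branches of its resolvent (Theorem 1). We then show that, apart from finitely many loads, the density has a closed form exactly when only one lag is active (Theorem 2). Apart from finitely many concurrent strengths, $\lambda_{\max}$ and $T_g$ have no closed form for any $d\geq1$ (Theorem 3). Finally, we compute the degrees and the genus for the flat window of Ref. [5] (Theorem 4).

## II. Model

The network has $N$ neurons and stores a cyclic sequence of $P=\alpha N$ random patterns in the couplings
$$
J_{ij}=\frac1N\sum_{\mu=1}^P\Big[c\,\xi_i^\mu\xi_j^\mu+\sum_{r=1}^d\gamma_r\big(\xi_i^\mu\xi_j^{\mu+r}+\xi_i^{\mu+r}\xi_j^\mu\big)\Big].
$$
The concurrent strength $c$ and the *window* $(\gamma_1,\dots,\gamma_d)$ are real, with $d\ge1$ and $\gamma_d\ne0$. A lag $r$ is *active* if $\gamma_r\neq0$. Reference [5] treats the *flat* window $\gamma_r=\gamma$. Define
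$$
f(z)=c+\sum_{r=1}^d\gamma_r(z^r+z^{-r}),\qquad A(x)=f(e^{2\pi ix}).
$$

Let $a_+$ and $a_-$ be the maximum and minimum of $A$. Suppose that they are attained at $\kappa_+$ and $\kappa_-$ points of $\mathbb R/\mathbb Z$, and put $\kappa=\min(\kappa_+,\kappa_-)$. Then $1\le\kappa\le d$. If the nonzero $\gamma_r$ have one sign and the active lags have greatest common divisor one, then one extreme value is attained only at $x=0$, so $\kappa=1$. This covers every flat window, Hebbian or anti-Hebbian.

The Green function $G(\lambda)\sim1/\lambda$ of the limiting spectrum solves [4,5]
$$
\lambda=\frac1G+\alpha\int_0^1\frac{A(x)\,dx}{1-GA(x)},
$$
and the density is $\rho(\lambda)=\pi^{-1}\operatorname{Im}G(\lambda-i0)$. We set $t=1/G$ and
$$
m(t)=\int_0^1\frac{dx}{t-A},\qquad H=t^2m-t,\qquad \psi=-\frac{dH}{dt}=\int_0^1\frac{A^2\,dx}{(t-A)^2}.
$$
The equations of Ref. [5] then read
$$
\lambda=t+\alpha H(t), \tag{1}
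$$
$$
\alpha\,\psi(T_g)=1,\qquad \lambda_{\max}=T_g+\alpha H(T_g). \tag{2}
$$
The root $T_g>\max(a_+,0)$ is unique and analytic in $\alpha$. It exists for all $\alpha>0$ if $a_+>0$, and for $\alpha>1$ otherwise. Our results concern the functions defined by Eqs. (1) and (2).

A function has a *closed form* if it is built from constants and its variable by finitely many arithmetic operations, radicals, exponentials, logarithms, differentiations and indefinite integrations. The Galois group of an algebraic function equals its monodromy group. We use the following classical criterion [13].

> An algebraic function has a closed form if and only if its Galois group is solvable, and radicals then suffice. If the group is $S_n$ with $n\ge5$, no closed form exists even when one may also solve arbitrary polynomial equations of degree less than $n$.

## III. Degree of the spectrum equation

### A. Residue method

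Let $V$ be the finite set of critical values of $f$ on $\mathbb C\setminus\{0\}$. It contains $f(\pm1)$. For $t\notin V\cup[a_-,a_+]$, the equation $f(z)=t$ has $2d$ distinct roots $z_1^{\pm1},\dots,z_d^{\pm1}$, with $|z_j|>1$. Taking residues outside the unit circle gives
$$
m(t)=\frac1{2\pi i}\oint\frac{dz}{z\,(t-f(z))}=\sum_{j=1}^d\frac1{z_jf'(z_j)}=\frac{d}{dt}\ln(z_1\cdots z_d).
$$

Fix a large real base point. Identify $\epsilon\in\{\pm1\}^d$ with the set of roots $\{z_j^{\epsilon_j}\}$, let $K(\epsilon)$ be its number of minus signs, and put
$$
w_\epsilon=\prod_jz_j^{\epsilon_j},\qquad m_\epsilon=w_\epsilon'/w_\epsilon .
$$
Continuation along loops in $\mathbb C\setminus V$ permutes the roots and commutes with $z\mapsto1/z$. The resulting group $\Gamma$ therefore acts on the cube $\{\pm1\}^d$ by signed permutations of coordinates. An element $g$ continues $m_\epsilon$ to $m_{g\epsilon}$. Let $\mathcal O$ be the orbit of $\mathbf 1=(1,\dots,1)$, and let $D=|\mathcal O|$.

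Near $t=\infty$, the roots can be labeled so that they have convergent expansions $z_j=e^{2\pi ij/d}(t/\gamma_d)^{1/d}(1+O(t^{-1/d}))$. A large loop thus shifts the coordinates cyclically, and
$$
t\,m_\epsilon(t)\longrightarrow1-2K(\epsilon)/d. \tag{3}
$$
In particular, $m_\epsilon=m$ only if $\epsilon=\mathbf 1$. By continuation, distinct elements of $\mathcal O$ give distinct branches. Hence $m$ is algebraic of degree $D$.

Let $\mathcal C$ be the compact Riemann surface with function field $\mathbb C(t,m)$. We need three properties.

**(P1)** At a point where $t$ is finite and has ramification index $e$, the pole of $m$ has order at most $e-1$. Indeed, the $w_\epsilon$ define a meromorphic function $w$ on $\mathcal C$ that is finite and nonzero there. Thus $m\,dt=dw/w$ is holomorphic.

**(P2)** The points over $t=\infty$ correspond to the cycles of the shift on $\mathcal O$, and $tm$ takes the values (3) there. Only one of them, $Q_\infty$, has $K=0$, and it is unramified.

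**(P3)** The function $m$ has a pole over each of $a_+$ and $a_-$, because $\int dx/|a_\pm-A|$ diverges.

### B. Random-walk method

We first show that
$$
\mathcal O\text{ contains a vector with }K=\kappa_+\text{ and a vector with }K=\kappa_-. \tag{4}
$$
Choose a real $t_0\notin V$ slightly below $a_+$. The analytic function $A$ is strictly monotone on each side of a maximizer. So $f(z)=t_0$ has exactly $2\kappa_+$ roots on the unit circle, and they form $\kappa_+$ inverse pairs.

Move $t$ from the base point through the upper half-plane, cross the real axis vertically at $t_0$, and return through the lower half-plane, avoiding $V$. A root can meet the unit circle only at $t=t_0$. Each root on the circle does cross it, since it equals $e^{2\pi ix(t)}$ with
$$
x(t)=x_0+(t-t_0)/A'(x_0)+O((t-t_0)^2).
$$
Exactly $\kappa_+$ of the outer roots therefore end inside the circle. The same argument at $a_-$ completes the proof of (4).

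Now join two elements of $\mathcal O$ when their Hamming distance is $\kappa$. This graph is vertex-transitive, and it has edges by (4). The set of neighbors of $\mathbf1$ is invariant under the cyclic shift, so a random step from $\mathbf 1$ flips each coordinate with probability $\kappa/d$. By transitivity, the same holds at every vertex.

Take $\epsilon$ uniformly in $\mathcal O$ and $\epsilon'$ uniformly among its neighbors. Then $\epsilon'$ is also uniform. The use of such a pair to bound a tail probability is borrowed from Stein's method [14]. With $K=K(\epsilon)$ and $\Delta=[K(\epsilon')-K]/\kappa$, we have
$$
|\Delta|\le1,\qquad \mathbb E[\Delta\mid\epsilon]=1-2K/d .
$$
For $0<y<1$, convexity gives $y^\Delta\le\frac{1+\Delta}2y+\frac{1-\Delta}2y^{-1}$. The function $F(y)=\mathbb E\,y^{K/\kappa}$ therefore satisfies
$$
F=\mathbb E\,y^{K/\kappa+\Delta}\le\mathbb E\Big[y^{K/\kappa}\Big(y+\frac Kd\,(y^{-1}-y)\Big)\Big]=yF+\frac\kappa d(1-y^2)F'.
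$$
Thus $F'/F\ge d/[\kappa(1+y)]$. Since $F(0^+)=1/D$ and $F(1)=1$, integration yields
$$
2^{d/\kappa}\le D\le2^d. \tag{5}
$$
In particular, all $2^d$ branches occur when $\kappa=1$.

### C. Counting zeros and poles

For $\alpha>0$, Eq. (1) gives $\mathbb C(\lambda,G)=\mathbb C(t,m)$. The degree $n$ of $G$ over $\mathbb C(\lambda)$ is therefore the degree of the map
$$
\lambda=t\,(1-\alpha+\alpha tm):\ \mathcal C\to\mathbb P^1 .
$$
By (P1), $tm$ is finite over $t=0$. So $\lambda$ vanishes wherever $t$ does, to at least the same order, and $n\ge D$.

Over $t=\infty$, (P2) gives $\lambda/t=1-2\alpha K/d$. Counting poles with multiplicity, we obtain
$$
n\le D+\#\{\text{poles of }m\text{ with }t\neq0\}, \tag{6}
$$
with equality if $\alpha\notin\{d/(2k):1\le k\le d\}$.

By (P1), $m$ has at most $R=\sum(e-1)$ poles, where the sum runs over points with finite $t$. To bound $R$, write $f(z)=p(u)$, where $u=z+1/z$ and $\deg p=d$. A root $u_0$ of $p-v$ of multiplicity $k$ contributes a signed $k$-cycle to the monodromy around $v$. After relabeling roots within inverse pairs, this is a product of $k-1$ coordinate swaps, with one additional sign flip if $u_0=\pm2$.

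As permutations of the cube, a swap consists of $2^{d-2}$ transpositions and a flip consists of $2^{d-1}$. The number of points minus the number of cycles is subadditive under products, and it cannot grow on restriction to $\mathcal O$. Since $\sum(k-1)=\deg p'=d-1$,
$$
R\le(d-1)2^{d-2}+2\cdot2^{d-1}=(d+3)2^{d-2}. \tag{7}
$$

Finally, consider $f(z)=(2+z+z^{-1})^d$, whose weights are all positive. Its only nonzero critical value is $4^d$, where the monodromy is one flip. Equation (6) gives $n\le\frac32\,2^d$. Replacing $z$ by $z^k$ multiplies both $d$ and $\kappa$ by $k$ and leaves $G$ unchanged. We have proved the following.

**Theorem 1.** *For every window, every real $c$ and every $\alpha>0$, the Green function is algebraic, and its degree satisfies*
$$
2^{d/\kappa}\le n\le(d+7)\,2^{d-2}.
$$
*In particular, $n\geq2^d$ if the lag weights have one sign and the active lags have no common factor. Whenever $\kappa$ divides $d$, there are a window and a value of $c$ for which $n\le\frac32\,2^{d/\kappa}$.*

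## IV. Galois group of the spectral density

A large degree alone does not exclude radicals. We therefore compute the Galois group, using the classical combination of double transitivity and a transposition [15]. For families linear in the parameter, this is the uniform position principle for plane curves [15,16]. Section V needs a quadratic family, so we give an argument covering both.

### A. One-parameter families

**Lemma.** *Let $h_b=h_0+bh_1+b^2h_2$, with $h_i\in\mathbb C(\mathcal C)$. Assume that:*

*(a) the functions $h_0,h_1,h_2$ generate $\mathbb C(\mathcal C)$;*

*(b) $h_b(Q_1)-h_b(Q_2)$ is an irreducible polynomial in $b$ over $\mathbb C(\mathcal C\times\mathcal C)$;*

*(c) for all but finitely many $b\in\mathbb C$, some fiber of $h_b$ has exactly one multiple point, and that point is double.*

*Then $h_b$ has full symmetric monodromy group for all but finitely many $b$.*

*Proof.* By (a), there is a cofinite set $U\subset\mathcal C$ on which $(h_0,h_1,h_2)$ is finite and injective. Consider the hypersurface
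$$
Y=\{(Q_1,Q_2,b)\in U^2\times\mathbb C:\ Q_1\ne Q_2,\ h_b(Q_1)=h_b(Q_2)\}.
$$
Its components have dimension two, and its projection to $U^2$ has finite fibers. Every component thus dominates $U^2$, and (b) shows that $Y$ is irreducible.

The map $(Q,b)\mapsto(h_b(Q),b)$ on $U\times\mathbb C$ is a finite covering over the complement $\Omega\subset\mathbb C^2$ of an algebraic curve. Ordered pairs of distinct points in its fibers form a Zariski-open subset of $Y$, which is connected. So $\pi_1(\Omega)$ acts doubly transitively on a fiber.

After finitely many values of $b$ are removed, $\Omega$ is a fiber bundle over the remaining values, with punctured planes $\Omega_b$ as fibers. The image of $\pi_1(\Omega_b)$ is normal in $\pi_1(\Omega)$, and it acts as the monodromy group of $h_b$. That group contains a transposition by (c). By normality and double transitivity, it contains every transposition. ∎

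### B. Varying the memory load

Apply the lemma to $\lambda_\alpha=t+\alpha H$. Condition (a) is clear, and (b) holds because the polynomial is linear. For (c), define functions on $\mathcal C$ by
$$
a=1/\psi,\qquad \ell=t+aH .
$$
The function $a$ is nonconstant, and $dH=-dt/a$. Therefore
$$
\frac{d\ell}{da}=H,\qquad t=\ell-a\frac{d\ell}{da},\qquad\text{so}\quad\mathbb C(a,\ell)=\mathbb C(\mathcal C). \tag{8}
$$

Choose a finite set $E$ outside which $(a,\ell)$ is injective. Include in $E$ the poles and ramification points of $t$, and the zeros of $\psi$ and $d\psi$. Outside $E$, the multiple points of $\lambda_\alpha$ are exactly the points with $a=\alpha$. Each is double, and their values $\ell$ are finite and distinct.

It remains to exclude the points $Q\in E$ from such a fiber. If $t$ or $H$ has a pole at $Q$, then $\lambda_\alpha(Q)=\infty$ for all but at most one $\alpha$. Otherwise, the equation $\ell=t(Q)+aH(Q)$ holds at only finitely many points of $\mathcal C$, because $d\ell/da=H$ is nonconstant. This proves (c). Hence $G$ has Galois group $S_n$ for all but finitely many loads.

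On an interval where $\rho$ is positive and analytic, $2\pi i\rho$ is a difference $G_j-G_k$ of two distinct branches. Consider the map $x\mapsto\sum_jx_jG_j$ on the space $\sum_jx_j=0$. It is nonzero, and its kernel is invariant under $S_n$. This representation is irreducible, so the map is injective. The $n(n-1)$ differences are therefore distinct. They generate the splitting field, since $\sum_jG_j\in\mathbb C(\lambda)$.

We finally determine when $n\le4$. One of $a_\pm$ is nonzero, so (P3) and the equality case of (6) give $n\ge D+1$ for all but finitely many loads. The covering defined by $f$ is connected, so some element of $\Gamma$ sends $z_1$ to $z_1^{-1}$. It exchanges the members of $\mathcal O$ that contain $z_1$ with those that do not. Thus $D$ is even, and $n\le4$ forces $D=2$.

In that case, shift invariance gives $\mathcal O=\{\mathbf1,-\mathbf1\}$, and (4) gives $\kappa_+=\kappa_-=d$. The trigonometric polynomials $A'^2$ and $(a_+-A)(A-a_-)$ have degree $2d$ and share $2d$ double zeros, so they are proportional. Differentiation gives $A''=C_1A+C_2$ with constants $C_1,C_2$, which permits only one active lag. Conversely, a single active lag gives the same $m$ as $d=1$, for which $n\le4$.

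**Theorem 2.** *Fix any window and any real $c$. For all but finitely many $\alpha>0$, the following hold.*

1. *The function $G$ has Galois group $S_n$. On each interval where it is positive and analytic, $\rho$ has degree $n(n-1)$ and the same Galois group.*
2. *If at least two lags are active, then $n\ge5$. Neither $G$ nor $\rho$ then has a closed form, even if polynomial equations of degree less than $n$ may be solved.*

*If only one lag is active, both functions are expressible by radicals at every load.*

## V. Maximum eigenvalue and instability temperature

### A. Degree in the load

By Eq. (2), the quantities $\alpha,T_g,\lambda_{\max}$ are the functions $a,t,\ell$ on the original sheet of $\mathcal C$. Equation (8) gives $\mathbb C(a,\ell)=\mathbb C(\mathcal C)$.

We also have $\mathbb C(a,t)=\mathbb C(\mathcal C)$. Indeed, if a branch $m_\epsilon$ gives the same $\psi$ as $m$, then $t^2(m_\epsilon-m)$ is constant, and Eq. (3) forces $\epsilon=\mathbf1$. So, for every real $c$, both $T_g(\alpha)$ and $\lambda_{\max}(\alpha)$ have degree $n_T=\deg\psi$, and their Galois group is the monodromy group of $\psi$.

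Over $t=\infty$, the function $\psi=1-(t^2m)'$ takes the finite values $2K/d$. Assume that $0\notin V$, which excludes finitely many $c$. A pole of $m$ of order $j$, at a point of ramification index $e$, is then a pole of $\psi$ of order $j+e$. By (P1), $j+e\ge2j+1$. Moreover, $m$ has at least $D$ zeros by (P2), and at least two distinct poles by (P3). Therefore
$$
n_T\ge2\deg m+2\ge2D+2. \tag{9}
$$

### B. Varying the concurrent strength

Put $s=t-c$ and $A_0=A-c$. As a function of $s$, $m$ does not depend on $c$. With primes denoting $d/ds$, we apply the lemma to
$$
h_c=1-\psi=2(s+c)m+(s+c)^2m',
$$
whose coefficients are
$$
h_0=2sm+s^2m',\qquad h_1=2(m+sm'),\qquad h_2=m'.
$$

*Condition (a).* The field $L$ generated by these coefficients contains $m'$ and $m^2=h_1^2/4-h_0h_2$. Since $s=(h_1/2-m)/m'$, we have $\mathbb C(\mathcal C)=L(m)$. If $m\notin L$, there is an automorphism of $\mathcal C$ with
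$$
m\mapsto-m,\qquad m'\mapsto m',\qquad s\mapsto s+2m/m'.
$$
It reverses the sign of $ds=dm/m'$, so $s+m/m'$ is a constant $k$. Then $m$ is a multiple of $1/(s-k)$, contradicting $D\ge2$.

*Condition (b).* Let subscripts on $s$ and $m$ denote evaluation at $Q_1$ and $Q_2$, and put $\delta=s_1-s_2$. One quarter of the discriminant of the quadratic $h_c(Q_1)-h_c(Q_2)$ is
$$
(m_1-m_2)^2+2\delta\,(m_1m_2'-m_1'm_2)+\delta^2m_1'm_2'. \tag{10}
$$
Expand this in $Q_1$ at a pole of $m$ over $s_+=\max A_0$. By (P1), $m_1'$ has a pole of higher order than $m_1^2$. Up to a nonzero constant, the leading coefficient is therefore the following function of $Q_2$:
$$
\big[(s-s_+)^2m\big]'=1-\int_0^1\frac{(A_0-s_+)^2}{(s-A_0)^2}\,dx .
$$
The integral representation holds on the original sheet. As real $s$ increases from $-\infty$ to $\min A_0$, this function falls from $1$ to $-\infty$ with strictly negative derivative. It thus has a simple zero at an unramified point, and it is not a square in $\mathbb C(\mathcal C)$. Consequently (10) is not a square, which proves (b).

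*Condition (c).* We use the fiber $h_c=1$. Over $s=\infty$ it contains only $Q_\infty$. There
$$
\psi= s^{-2}\Big(c^2+2\sum_r\gamma_r^2\Big)+O(s^{-3}),
$$
so this point is double except for two complex values of $c$.

A fixed point $Q$ with finite $s$ lies in this fiber for at most two values of $c$. Otherwise, interpolation would give $(h_0,h_1,h_2)=(1,0,0)$ at $Q$. This is impossible, because $h_1=h_2=0$ implies $m=m'=0$ and hence $h_0=0$.

The function $m'+m^2$ is not identically zero, since $m$ is not rational. Let $U'$ be the cofinite set where $s$ is finite and unramified and $m'+m^2\ne0$. For all but finitely many $c$, the fiber lies in $U'\cup\{Q_\infty\}$.

On the curve $Z=\{(Q,c)\in U'\times\mathbb C:h_c(Q)=1\}$, we have $\partial_ch_c\ne0$. Indeed, the equations $m+tm'=0$ and $2tm+t^2m'=1$ would give $tm=1$ and $t^2m'=-1$, so that $m'+m^2=0$. Thus $Z$ is smooth, with local coordinate $s$. Multiple solutions of $h_c=1$ in $U'$ are critical points of the algebraic map $c:Z\to\mathbb C$, which has finitely many critical values. This proves (c).

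**Theorem 3.** *Fix any window of length $d\ge1$. For all but finitely many real $c$, the functions $T_g(\alpha)$ and $\lambda_{\max}(\alpha)$ have a common algebraic degree*
$$
n_T\ge2^{1+d/\kappa}+2\ge6
$$
*and Galois group $S_{n_T}$. Neither has a closed form, even if polynomial equations of degree less than $n_T$ may be solved.*

## VI. Results for the flat window

We now set $\gamma_r=\gamma\ne0$, as in Ref. [5]. Then $\kappa=1$ and $D=2^d$. With $u=2\cos\theta$,
$$
p(u)=c-\gamma+\gamma\,\frac{\sin[(d+\frac12)\theta]}{\sin(\theta/2)} .
$$
The quotient has $d$ zeros in $(0,\pi)$. Each of the $d-1$ lobes between them contains a critical point of $p$. These exhaust the zeros of $p'$, which are therefore simple.

The heights of these lobes decrease strictly, because the modulus of the numerator is periodic and the denominator increases. They lie strictly between the moduli $2d+1$ at $\theta=0$ and $1$ at $\theta=\pi$. Hence $V$ consists of $d+1$ distinct values. The monodromy is one flip at each of $p(\pm2)$ and one swap at each other value. There are thus exactly $R=(d+3)2^{d-2}$ finite ramification points, all of index two.

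Each of them is a simple pole of $m$. To see this, put $\sigma=\sqrt{t-v}$. Two colliding roots have the form $z_\pm=z_0(1\pm b\sigma+\cdots)$ with $b\neq0$. A ramified sheet contains one of them in the case of a flip. In the case of a swap, it contains $z_+$ and $z_-^{-1}$, up to the sign of $\sigma$. Its other roots are holomorphic in $t$. So $d\ln w/d\sigma\ne0$ at $\sigma=0$, as required.

When $0\notin V$, Eq. (6) now gives $n=2^d+R$ away from its exceptional loads, and Sec. V A gives $n_T=3R$. Let $B_d$ be the number of binary necklaces of length $d$. By (P2), $\mathcal C$ has $B_d$ points over infinity, so the Riemann–Hurwitz formula for its genus reads
$$
2g-2=-2\cdot2^d+R+(2^d-B_d).
$$

**Theorem 4.** *Consider a flat window with $d\geq1$ and $\gamma\neq0$. If $c$ avoids the $d+1$ values for which $0\in V$, then*
$$
n_T=3(d+3)\,2^{d-2}.
$$
*If also $\alpha\notin\{d/(2k):1\le k\le d\}$, then $n=(d+7)2^{d-2}$, the largest degree possible for any window of length $d$. For every $c$ and every $\alpha>0$, the algebraic relation between $\lambda$ and $G$ has genus*
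$$
g=1+\tfrac12\big[(d-1)2^{d-2}-B_d\big].
$$

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Degree $n$ of $G$ | 4 | 9 | 20 | 44 | 96 | 208 |
| Degree $n_T$ of $T_g$ and $\lambda_{\max}$ | 6 | 15 | 36 | 84 | 192 | 432 |
| Genus $g$ | 0 | 0 | 1 | 4 | 13 | 34 |

The entry $n=4$ is the quartic of Ref. [5].

The genus determines how far parametric solutions can go. For $d=3$, elliptic functions parametrize $(\lambda,G)$. For $d\ge4$ we have $g\ge2$, by the table and the inequality $B_d<2^d$. Picard's theorem then excludes any nonconstant parametrization by functions meromorphic on $\mathbb C$, at every load.

For $d=2$ there is a rational parametrization. Put $u_j=z_j+z_j^{-1}$, $w=z_1z_2$, $W=w+w^{-1}$ and $W'=z_1/z_2+z_2/z_1$. Then
$$
W+W'=u_1u_2=\frac{c-t}\gamma-2,\qquad (W+2)(W'+2)=(u_1+u_2)^2=1 .
$$
Eliminating $W'$ and using $m=(w\,dt/dw)^{-1}$ gives
$$
t=c-\gamma\Big[w+\frac1w+\frac w{(1+w)^2}\Big],\qquad
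m=-\frac{w(1+w)^3}{\gamma(w-1)(w^2+w+1)(w^2+3w+1)} .
$$
Equation (1) now makes $\lambda$ and $G$ rational in $w$.

This case also gives an explicit unsolvable example. Take $d=2$, $c=0$ and any load $\alpha\ne\frac12,1$. Two of the five poles of $m$ lie over $t=p(-2)=0$, so $n=7$. The map $\lambda$ has one double pole and five simple poles. Its group is transitive of prime degree and contains a transposition, so it is $S_7$.

For $d=1$, we can identify exactly when $T_g$ and $\lambda_{\max}$ have closed forms. Normalize $|\gamma|=1$, so that $m=(s^2-4)^{-1/2}$. The function $y=\sqrt{(s+2)/(s-2)}$ generates $\mathbb C(\mathcal C)$, and Eq. (2) becomes
$$
32\Big(1-\frac1\alpha\Big)=-(c+2)^2y^3+(c+2)(c+10)y+\frac{(c-2)(c-10)}y-\frac{(c-2)^2}{y^3}. \tag{11}
$$
For $c=\pm2$ this is a cubic in $y^{\pm1}$, and for $c=0$ it is a cubic in $y+1/y$.

For any other real $c$, the right side has degree six, with triple poles at $0$ and $\infty$. Suppose that it decomposed into rational functions of smaller degree. The outer function would have two poles or one. The inner function could accordingly be taken to be $y^3$, or $y+k/y$ with $k\neq0$.

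In both cases, the coefficients $b_j$ of $y^j$ in Eq. (11) would satisfy $b_{-1}^3b_3=b_1^3b_{-3}$. This reduces to $c(c^2+50)=0$, which is false. The monodromy group is therefore primitive of degree six. Since primitive solvable groups have prime-power degree, it is not solvable. Thus, **for $d=1$, the functions $T_g(\alpha)$ and $\lambda_{\max}(\alpha)$ have closed forms if and only if $c\in\{0,\pm2\gamma\}$.**

## VII. Concluding remarks

Apart from finitely many loads, the quartic of Zhou et al. covers every finite window of length $d\ge1$ whose spectral density has a closed form. For one-signed weights on lags with no common factor, no choice of weights or load brings the degree below $2^d$. The same conclusions hold for the Marchenko–Pastur equation of a moving-average process, with $\gamma_r$ read as its autocovariances. These results restrict exact formulas only, and efficient numerical methods remain available [17].

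Two questions are left open. The finite exceptional sets in Theorems 2 and 3 are not determined in general, and the case $d=1$ shows that solvable exceptions can occur. Also, the bound $2^{d/\kappa}$ is weak for windows of mixed sign that attain both extremes many times. We do not know whether the degree is exponential in $d$ for every window whose active lags have no common factor.
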